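# Beyond Action Variance: Optimal Diagnosis of KL-Budgeted Improvement from Nested Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-dependent variance approximates the best local improvement under a KL budget $\epsilon$, but it leaves an error of order $\epsilon$ that further sampling does not reduce. We determine how much of this error a nested-sampling diagnostic can remove. With $m$ continuations per action, an explicit population statistic confines the improvement to an interval of length $\epsilon/(m-1)$, for every budget and all labels in $[0,1]$. The smallest possible worst-case length is $(\kappa+o(1))\epsilon/m$ as $m\to\infty$, where $\kappa=\max_{\theta>0}\tanh^2\theta/(2\theta)\approx0.2913$. For finite samples, we determine the minimax estimation error and selection regret up to universal constants, jointly in the budget and the numbers of prefixes, actions, and continuations. Our selector has vanishing worst-case regret as actions and continuations increase. Ranking by the exact variance can lose $\epsilon/5$.

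## 1 Introduction

Choosing which model call to train requires a forecast of how much each call can improve. Critical-State RL [1] makes this forecast by sampling actions at a fixed prefix and resampling the continuation of each action. Its main theorem concerns the best local-label gain $\mathcal G(\epsilon)$ under a KL budget $\epsilon$:

$$\mathcal G(\epsilon)=\sqrt{2\epsilon V_{\rm act}}+O(\epsilon)\qquad(\epsilon\downarrow0).\tag{1}$$

Here $V_{\rm act}$ is the variance of the action-conditioned label means.

The remainder can be as large as the leading term when $V_{\rm act}$ is comparable to $\epsilon$. For example, a call with a rare good action and a call with a rare bad action can have equal variance and very different gains. Higher-order expansions do not resolve this uniformly, because their coefficients can diverge as the variance vanishes.

We replace (1) by a formula with remainder at most $\epsilon/(m-1)$, where $m$ is the number of continuations per action. We then identify the best remainder that any formula can achieve, including its asymptotic constant. Finally, we account for sampling error. With $P$ prefixes and $n$ actions per prefix, the minimax error has order $\min\{1,\epsilon/L\}$, where

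$$L=\min\Big\{m,\ \ \log n,\ \ \log\big(1+\sqrt{Pn\epsilon}\big),\ \ \sqrt{m\log\big(1+\epsilon\sqrt{Pn}\big)}\Big\}.\tag{2}$$

**Contributions.**

- **A uniform improvement formula and its exact limit.** Theorem 1 brackets the gain without a small-budget or positive-variance assumption. Theorem 2 shows that the order $\epsilon/m$ is optimal and gives the sharp constant $\kappa$.
- **A minimax-optimal diagnostic.** Theorem 3 proves the rate determined by (2), for both estimation and selection, for all $P\ge1$, $n,m\ge2$, and $\epsilon>0$. The upper and lower bounds differ only by a universal constant.

## 2 Related work

**Improvement under a KL budget.** The expansion used by Chen et al. [1] goes back to Lam [2]. The exact dual formula for the gain is that of the entropic value-at-risk [3]. Concentration inequalities supplied nonasymptotic upper bounds [4, 5]. Monteiro Paes et al. [6] wrote the gain of an exponential tilt as a normalized covariance and proved consistency of a plug-in estimator with observed rewards. Our estimator starts from the same identity, with action values seen only through noisy continuations.

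**Bounds from finitely many moments.** For a given moment sequence, classical quadrature theory identifies the extremal distributions [7]. Rey-Bellet [8] used them to bracket divergence-based robustness bounds. Theorem 2 determines the worst-case width of the optimal moment bracket for the KL gain, which we have not found in earlier work. The proof of Theorem 1 is a comparison of certainty equivalents in the manner of Pratt [9], and its formula resembles higher-moment risk measures [10]. The proof of Theorem 2 uses the random-walk representation of Chebyshev expansions [11, 12].

**Estimation from nested samples.** Sun, Apley, and Staum [13] analyzed nested estimation of a variance, and Yingru Li [14] raised the question of the sample cost of detecting critical states under environmental noise. Without continuation noise, Duchi and Namkoong [15] proved minimax lower bounds for divergence-robust values. Yan Li [16] showed that the KL case has sample complexity exponential in the inverse accuracy. A logarithmic rate at one noiseless prefix was therefore known.

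Binomial mixtures have been studied in Wasserstein distance [17] and for pass@$k$ [18, 19]. Zhang, Wen, and Chen [19] obtained identification widths and a joint depth and sample-size condition for that linear functional. The KL gain is nonlinear and is not Wasserstein-Lipschitz, so those results do not give (2). We use the polynomial-approximation and moment-matching method of this literature [20, 21].

## 3 The gain diagnostic

A *candidate* is a model call considered at $P\ge1$ fixed prefixes. At prefix $x$, the policy draws an action $a$ from a distribution $p_x$ on a finite set. A frozen continuation returns a label $z\in[0,1]$ with mean $Q=Q(x,a)$. Let $q_x$ and $V_x$ be the mean and variance of $Q$ under $p_x$. Write $\mathbb E_x$ for the uniform average over prefixes, and put $\bar V=\mathbb E_xV_x$. The target is

$$\mathcal G(\epsilon)=\max\Big\{\mathbb E_x\big[\mathbb E_{p'_x}Q-q_x\big]:\ \mathbb E_xD_{\rm KL}(p'_x\|p_x)\le\epsilon\Big\}.$$

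The case $P=1$ is the setting of (1). The *nested design* draws $n\ge2$ independent actions at each prefix and $m\ge2$ conditionally independent labels per action, independently across prefixes. A *diagnostic* is any function of these labels and $\epsilon$, possibly randomized.

### 3.1 Label products bracket the gain

The labels $z_1,\dots,z_m$ of one sampled action satisfy $\mathbb E[\prod_j(z_j+b)\mid x]=\mathbb E_{p_x}(Q+b)^m$. Their joint law therefore determines

$$\mathcal H_m(\epsilon)=\inf_{b>0}\left\{\frac{\epsilon b}{m-1}+\mathbb E_x\left[\Big(\mathbb E\Big[\prod_{j=1}^m(z_j+b)\,\Big|\,x\Big]\Big)^{1/m}-q_x-b\right]\right\}.\tag{3}$$

Theorem 1 gives $0\le\mathcal G-\mathcal H_m\le\epsilon/(m-1)$. With the four continuations used in [1], the midpoint of this population bracket is within $\epsilon/6$ of the gain.

### 3.2 Core operation: estimating the gain

For finite samples, Algorithm 1 estimates the gains of exponential tilts up to strength $\Lambda$. Ignoring stronger tilts costs at most $\epsilon/\Lambda$.

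> **Algorithm 1. Estimate the gain of each candidate, then select the largest.**
>
> **Input:** nested labels and a budget $\epsilon$. Set $\Lambda=L/20$, $r=\lfloor m/2\rfloor$, and $d=\lfloor e^{2\Lambda}\rfloor-1$. Steps 1–3 define functions of $t\in(0,\Lambda]$ at each prefix $x$.
>
> 1. **Split the continuations.** For action $i$, let $X_i$ be the mean of its first $r$ labels. Let $U_{ik}$ be the average product over the $k$-subsets of its next $r$ labels, with $U_{i0}=1$. Set $Y_i(t)=\sum_{k=0}^rt^kU_{ik}/k!$.
> 2. **Estimate the reciprocal normalizer.** If $d=0$, set $\widehat R_x(t)=e^{-t}$. Otherwise reserve $\lfloor n/(2d)\rfloor$ disjoint groups of $d$ actions. Let $\widehat R_x(t)$ be the average over groups of $e^{-t}\sum_{j=0}^d\prod_{i=1}^j(1-e^{-t}Y_i(t))$, with $i$ indexing the actions in a group.
> 3. **Estimate the covariance.** Let $\widehat C_x(t)$ be the unbiased sample covariance of $(X_i,Y_i(t))$ over the unreserved actions.
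> 4. **Optimize the dual.** Set $\widehat g(t)=\mathbb E_x[\widehat C_x(t)\widehat R_x(t)]$ and $\widehat F(\eta)=\eta^{-1}\int_0^\eta\widehat g(t)\,dt$. Compute
> $$\widehat{\mathcal G}=\inf_{0<\eta\le\Lambda}\Big\{\frac\epsilon\eta+\sup_{0<t\le\eta}\widehat F(t)\Big\},$$
> and clip it to $[0,1]$.
>
> **Output:** the estimates and the candidate with the largest estimate.

## 4 Discussion

**What limits selection.** Each term of (2) corresponds to a separate obstruction:

- The term $m$ arises because $m$ binary labels reveal only $m$ moments.
- The term $\log n$ arises because $n$ actions per prefix cannot reveal how very rare good actions are spread across prefixes.
- The term $\log(1+\sqrt{Pn\epsilon})$ reflects good actions that never appear in the sample.
- The last term reflects small action differences hidden by continuation noise.

**Comparison with variance ranking.** For $\epsilon\le1$, ranking by variance can lose $\epsilon/5$ even with unlimited data (Proposition 1). The worst-case regret of Algorithm 1 tends to zero as $n,m\to\infty$.

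**Allocating rollouts.** At one prefix, taking $n=m^2$ is rate-optimal among balanced designs, simultaneously for all $\epsilon\le1$ (Corollary 1).

## 5 Limitations

As in (1), the target is the unrestricted local-label gain with a frozen continuation. A parameterized policy may attain less. The prefixes are fixed, and the lower bounds concern diagnostics that use the labels of the nested design. Known structure among actions or adaptive sampling could help. The constants in Theorem 3 are not optimized, and we report no training experiments.

## 6 Conclusion

Nested sampling determines the KL-budgeted gain more accurately than its variance approximation does. The best worst-case bracket has asymptotic length $\kappa\epsilon/m$, and (2) determines the optimal finite-sample rate for both estimation and selection.

**Appendix roadmap.** Appendix A fixes notation. Appendix B proves the bracket (B.1), the sharp constant (B.2), and the finite-sample rate (B.3). Appendix C treats variance ranking and rollout allocation.

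## A Notation

| Symbol | Meaning |
|---|---|
| $N$ | total number of sampled actions, $Pn$ |
| $\Psi(\eta)$ | $\mathbb E_x\log\mathbb E_{p_x}e^{\eta(Q-q_x)}$ |
| $F(\eta)$ | $\Psi(\eta)/\eta$ |
| $\Phi_\beta(y)$ | $\beta(e^{y/\beta}-1)-y$ |
| $T_k$ | Chebyshev polynomial, with $T_k(\cosh\theta)=\cosh k\theta$ |
| $\kappa,\ \theta_*$ | maximum and maximizer of $\tanh^2\theta/(2\theta)$; $\sinh2\theta_*=4\theta_*$ and $\theta_*\approx1.0887$ |
| $\lesssim,\ \asymp$ | inequality and equality up to universal positive constants |

## B Core analysis

### B.1 From label products to local improvement

We first record three standard facts.

**Lemma 1 (Dual representation).** *For all $\epsilon,\eta,\beta>0$,*

$$\mathcal G(\epsilon)=\inf_{\eta>0}\Big\{\frac\epsilon\eta+F(\eta)\Big\},\qquad F'(\eta)\ge\tfrac12e^{-\eta}\bar V,\qquad F(1/\beta)=\mathbb E_x\min_{c\in[0,1]}\mathbb E_{p_x}\Phi_\beta(Q-c).$$

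*Proof.* The Gibbs variational inequality gives $\mathcal G\le\epsilon/\eta+F(\eta)$. The tilt $p'_x\propto p_xe^{\eta Q}$ has gain $\Psi'(\eta)$ and average KL cost $\eta\Psi'(\eta)-\Psi(\eta)$. If this cost equals $\epsilon$ for some $\eta$, equality holds there. Otherwise every tilt is feasible, by continuity. Then $\mathcal G\ge\Psi'(\eta)\ge F(\eta)$, and we let $\eta\to\infty$.

The tilt of strength $t$ has density at least $e^{-t}$ with respect to $p_x$, so $\Psi''(t)\ge e^{-t}\bar V$. The second claim follows from $F'(\eta)=\eta^{-2}\int_0^\eta t\Psi''(t)\,dt$.

In the third claim, the minimizer is $c=\beta\log\mathbb E_{p_x}e^{Q/\beta}\in[0,1]$, and the minimum is $c-q_x$. ∎

**Theorem 1 (Local improvement at every KL budget).** *For every candidate, every $m\ge2$, and every $\epsilon>0$,*

$$\mathcal H_m(\epsilon)\le\mathcal G(\epsilon)\le\mathcal H_m(\epsilon)+\frac{\epsilon}{m-1}.$$

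*Proof.* Put $k=m-1$. For $b>0$ and $c,u\in[0,1]$, define

$$\varphi_c(u)=\int_c^u\Big[\Big(\frac{v+b}{c+b}\Big)^k-1\Big]dv.$$

By the mean value theorem for the logarithm, the integrand equals $e^{k(v-c)/(\xi+b)}-1$ for some $\xi\in[0,1]$. The derivative $\Phi_\beta'(y)=e^{y/\beta}-1$ has the sign of $y$, and its modulus decreases in $\beta$. Hence

$$\Phi_{(b+1)/k}(u-c)\le\varphi_c(u)\le\Phi_{b/k}(u-c).$$

With $M_x=(\mathbb E_{p_x}(Q+b)^m)^{1/m}\in[b,b+1]$, we have

$$\mathbb E_{p_x}\varphi_c(Q)=\frac{M_x^m}{m(c+b)^k}+\frac km(c+b)-q_x-b.$$

The minimum is $M_x-q_x-b$, attained at $c=M_x-b$. Lemma 1 now gives

$$F\Big(\frac k{b+1}\Big)\le\mathbb E_x[M_x-q_x-b]\le F\Big(\frac kb\Big).$$

Add $\epsilon b/k$ and take the infimum over $b$. The right side becomes $\mathcal G$, the middle becomes $\mathcal H_m$, and the left side is at least $\mathcal G-\epsilon/k$. ∎

**Recovering the variance formula.** For $m=2$, the quantity $M_x-q_x-b=V_x/(M_x+q_x+b)$ lies between $V_x/(2b+2)$ and $V_x/(2b)$. Thus $\sqrt{2\epsilon\bar V}-\epsilon\le\mathcal H_2\le\sqrt{2\epsilon\bar V}$. Theorem 1 gives $|\mathcal G-\sqrt{2\epsilon\bar V}|\le\epsilon$, which contains (1).

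### B.2 The sharp limit of $m$ continuations

Call two candidates *$m$-equivalent* if, at every prefix, they induce the same joint law of the $m$ labels of a sampled action. Let $W_m(\epsilon)$ be the supremum of the difference in gain over $m$-equivalent pairs. This is the smallest worst-case length of a valid bracket computed from those laws.

Equivalent candidates have the same first $m$ moments of $Q$ at each prefix. For Bernoulli labels, the converse also holds.

**Theorem 2 (Optimal remainder).** *For all $m\ge2$ and $\epsilon>0$,*

$$\kappa\min\Big\{\frac\epsilon m,2\Big\}\le W_m(\epsilon)\le\frac\epsilon{m-1}.$$

*Moreover, $\sup_{\epsilon>0}mW_m(\epsilon)/\epsilon\to\kappa$ as $m\to\infty$. Consequently,*

$$W_m(\epsilon)=(\kappa+o(1))\frac\epsilon m\qquad\text{uniformly over }0<\epsilon\le2m.$$

The proof uses a moment-matched pair and a polynomial comparison.

**Lemma 2 (A hidden good action).** *Let $k\ge1$, $c_*=\cosh^{-2}\theta_*$, and $w=\min\{\epsilon,2k\}/(2k\theta_*)$. There are finitely supported laws $\nu_\pm$ on $[0,1]$ with the same first $k$ moments such that the laws $\mu_\pm=(1-w)\delta_{c_*}+w\nu_\pm$ of $Q$ satisfy*

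$$\mathcal G_{\mu_+}(\epsilon)-\mathcal G_{\mu_-}(\epsilon)\ge\kappa\min\{\epsilon/k,2\}.$$

*Proof.* Let $u_0,\dots,u_k\in[0,c_*]$ be the points where $T_k(2u/c_*-1)=\pm1$, and let $\ell_j$ be their Lagrange basis polynomials. The sign of $\ell_j(1)$ is $T_k(2u_j/c_*-1)$. Interpolation therefore gives

$$\sum_j|\ell_j(1)|=T_k(2/c_*-1)=\cosh2k\theta_*.$$

The signed measure $\delta_1-\sum_j\ell_j(1)\delta_{u_j}$ annihilates polynomials of degree at most $k$. Its positive and negative parts each have mass $(1+\cosh2k\theta_*)/2\le e^{2k\theta_*}$. Normalize them to obtain $\nu_\pm$, and let $q$ be the common mean of $\mu_\pm$.

The law $\mu_-$ is supported on $[0,c_*]$, so its gain is at most $c_*-q$. Since $\nu_+(\{1\})\ge e^{-2k\theta_*}$,

$$D_{\rm KL}\big((1-w)\delta_{c_*}+w\delta_1\,\big\|\,\mu_+\big)\le2k\theta_*w\le\epsilon.$$

The gain of $\mu_+$ is thus at least $c_*-q+w\tanh^2\theta_*$. ∎

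**Lemma 3 (A polynomial between two exponentials).** *Fix $\gamma>0$. For all sufficiently large $m$, every $\beta>0$ and $c\in(0,1]$ admit a polynomial $\varphi$ of degree at most $m$ with*

$$\Phi_{\beta+(\kappa+\gamma)/m}(u-c)\le\varphi(u)\le\Phi_\beta(u-c)\qquad(0\le u\le1).$$

*Proof.* Fix $\delta\in(0,1/4)$ and set

$$k=m-2,\qquad D=(1-\delta)k,\qquad\zeta=\frac\delta m,\qquad s=\frac{\kappa+2\delta}{(1-2\delta)D}.$$

*Step 1: a truncated Chebyshev expansion.* For $0<t\le1/\zeta$, let $S$ be the difference of two independent Poisson variables of mean $tc/4$. For complex $\theta$, we have $\mathbb Ee^{2\theta S}=\exp(tc\sinh^2\theta)$. Substituting $u=c\cosh^2\theta$ and using symmetry gives $e^{t(u-c)}=\mathbb E\,T_{|S|}(2u/c-1)$. Define a polynomial of degree at most $k$ by

$$\omega_t(u)=\mathbb E\big[T_{|S|}(2u/c-1)\,\mathbf 1\{|S|\le k\}\big].$$

For $\theta\ge0$ with $u=c\cosh^2\theta\le1$, let $\Pr_\theta$ be the law tilted by $e^{2\theta S}$. Under it, the two Poisson means are $tce^{\pm2\theta}/4$. Their sum is $t(u-c/2)\le t$, and their difference is $M(\theta)=tc\sinh\theta\cosh\theta\le t$. It follows that

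$$\Pr\nolimits_\theta\big(|S-M(\theta)|>\delta k\big)\le\varrho t,\tag{4}$$

where $\varrho$ depends only on $(m,\delta)$ and decays exponentially in $m$. Indeed, for $t\ge1$, Bernstein's inequality bounds the probability by $2\exp\{-\delta^2k^2/(2m/\delta+2\delta k/3)\}$. For $t<1$, the event forces the sum of the Poisson variables to be at least $j=\lceil\delta k-1\rceil\ge1$. This has probability at most $t^j/j!\le t/j!$.

*Step 2: bounds on the truncation.* We claim that

$$|\omega_t(u)-e^{t(u-c)}|\le\varrho t\qquad(0\le u\le c),\tag{5}$$

$$(1-\varrho t)_+\exp\Big(\frac{u-c}{1/t+s}\Big)\le\omega_t(u)\le e^{t(u-c)}\qquad(c\le u\le1).\tag{6}$$

Inequality (5) follows from (4) at $\theta=0$, because $|T_j|\le1$ on $[-1,1]$. For $u=c\cosh^2\theta\ge c$, symmetry gives $\omega_t(u)=e^{t(u-c)}\Pr_\theta(|S|\le k)$. This proves the upper bound in (6). With (4), it also proves the lower bound when $M(\theta)\le D$.

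Suppose instead that $M(\theta)>D$, so that $t>D$. Choose $\theta_1\in(0,\theta)$ with $M(\theta_1)=D$. Put $\alpha=\tanh\theta_1$, $h=\theta-\theta_1$, and $v=\tanh h$. Then $tc\sinh^2\theta_1=D\alpha$, and (4) at $\theta_1$ gives

$$\omega_t(u)=e^{D\alpha}\,\mathbb E_{\theta_1}\big[e^{2hS}\mathbf 1\{|S|\le k\}\big]\ge(1-\varrho t)_+\,e^{(1-2\delta)D(\alpha+2h)}.\tag{7}$$

Since $D/t=c\sinh\theta_1\cosh\theta_1$, the hyperbolic addition formulas give

$$\begin{aligned}\frac1u\Big(\frac{u-c}{\alpha+2h}-\frac Dt\Big)&=\frac{(\alpha+v)^2-\alpha(1-v^2)(\alpha+2h)}{(1+\alpha v)^2(\alpha+2h)}\\&\le\frac{v^2\big[(1+\alpha v)^2+\alpha^2(1-v^2)\big]}{(1+\alpha v)^2(\alpha+2h)}\le\frac{v^2}{2h}\le\kappa.\end{aligned}$$

The first inequality uses $h\ge v$ in the numerator. The second uses $1-v^2\le v/h$, which implies $\alpha^2(1-v^2)\le\frac{\alpha}{2h}(1+\alpha v)^2$.

As $u\le1$, we obtain $D(\alpha+2h)\ge(u-c)/(1/t+\kappa/D)$. As $t>D$, we also have $(1/t+\kappa/D)/(1-2\delta)\le1/t+s$. Substitution in (7) proves (6).

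*Step 3: integration.* Integration by parts gives

$$\Phi_\beta(y)=y^2I_\beta(y),\qquad I_\beta(y)=\int_0^\infty(1-\beta t)_+e^{ty}\,dt.$$

Set $y=u-c$ and $\eta=1/(\beta+\zeta)\le1/\zeta$. Define

$$\varphi(u)=y^2J(u),\qquad J(u)=\int_0^\eta(1-t/\eta)\,\omega_t(u)\,dt.$$

The degree of $\varphi$ is at most $m$. Take $m$ large enough that $\varrho\le\zeta^3/8$.

Suppose $y\le0$. For $\beta'\in[\beta,\beta+2\zeta]$, we have $1/\beta'\ge\eta/2\ge\zeta\eta/2$, and also $\zeta\eta/2\le1/2$. Hence

$$-\partial_{\beta'}I_{\beta'}(y)=\int_0^{1/\beta'}te^{ty}\,dt\ge\frac{\zeta^2\eta^2}{16}.$$

By (5), $|J-I_{\beta+\zeta}|\le\varrho\eta^2/2\le\zeta^3\eta^2/16$. Therefore $I_{\beta+2\zeta}\le J\le I_\beta$.

Suppose $y\ge0$. The upper bound in (6) gives $J\le I_\beta$. The lower bound, $\varrho\le\zeta$, and the substitution $t'=t/(1+st)$ give

$$J\ge\int_0^\infty\big(1-(\beta+2\zeta)t\big)_+e^{ty/(1+st)}dt=\int_0^{1/s}\frac{\big(1-(\beta+2\zeta+s)t'\big)_+}{(1-st')^3}e^{t'y}dt'\ge I_{\beta+2\zeta+s}.$$

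In both cases $\Phi_{\beta+2\zeta+s}\le\varphi\le\Phi_\beta$. Choosing $\delta$ small and then $m$ large ensures $m(2\zeta+s)\le\kappa+\gamma$. ∎

*Proof of Theorem 2.* The nonasymptotic bounds follow from Theorem 1 and from Lemma 2 with $k=m$ and Bernoulli labels.

Now take two $m$-equivalent candidates, with dual functions $F_1,F_2$, and put $s=(\kappa+\gamma)/m$. At each prefix, the polynomial of Lemma 3 has the same expectation under both candidates. Take the infimum over $c\in(0,1]$, which by continuity equals the minimum over $[0,1]$. Lemma 1 gives

$$F_1\big(1/(\beta+s)\big)\le F_2(1/\beta)\qquad\text{for every }\beta>0.$$

Adding $\epsilon(\beta+s)$ and taking the infimum over $\beta$ yields $\mathcal G_1\le\mathcal G_2+s\epsilon$. The required size of $m$ depends only on $\gamma$, and $\gamma$ is arbitrary. ∎

The proofs of Theorems 1 and 2 apply unchanged to nonuniform prefix weights.

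### B.3 Minimax estimation and selection

Fix $(P,n,m,\epsilon)$. Let $\mathcal R$ be the infimum over diagnostics of $\sup\mathbb E|\widehat{\mathcal G}-\mathcal G|$, where the supremum ranges over candidates. For two independently sampled candidates, let $\mathcal S$ be the corresponding minimax value of the regret $\mathbb E[\max\{\mathcal G_1,\mathcal G_2\}-\mathcal G_{\rm selected}]$.

**Theorem 3 (Minimax error and regret).** *For all $P\ge1$, $n,m\ge2$, and $\epsilon>0$, with $L$ as in (2),*

$$\mathcal R\asymp\mathcal S\asymp\min\{1,\epsilon/L\}.$$

*Algorithm 1 attains both rates. The lower bounds hold already for binary labels.*

Selecting the larger estimate loses at most the sum of the two estimation errors, so $\mathcal S\le2\mathcal R$. It suffices to bound the error of Algorithm 1 from above and $\mathcal S$ from below.

**Lemma 4 (Localization).** *Let $\tau=\min\{\Lambda,\sqrt{8\epsilon e^\Lambda/\bar V}\}$, with $\tau=\Lambda$ if $\bar V=0$. Then*

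$$|\widehat{\mathcal G}-\mathcal G|\le\frac\epsilon\Lambda+A,\qquad A=\int_0^\tau|\widehat g(t)-\Psi'(t)|\,\frac{dt}t.$$

*Proof.* Clipping cannot increase the error, so we ignore it. On $(0,\tau]$, we have $|\widehat F-F|\le A$. Since $F$ is nondecreasing, the running supremum of $\widehat F$ is also within $A$ of $F$ there. Put $\mathcal G^\tau=\inf_{0<\eta\le\tau}\{\epsilon/\eta+F(\eta)\}$.

If $\tau=\Lambda$, then $|\widehat{\mathcal G}-\mathcal G^\tau|\le A$. Monotonicity of $F$ gives $\mathcal G\le\mathcal G^\tau\le\mathcal G+\epsilon/\Lambda$.

If $\tau<\Lambda$, Lemma 1 gives

$$F(\tau)\ge F(\tau/2)+\tfrac14\tau e^{-\Lambda}\bar V=F(\tau/2)+2\epsilon/\tau\ge\mathcal G^\tau.$$

Thus $\mathcal G=\mathcal G^\tau$. For $\eta>\tau$, the estimated objective is at least $\widehat F(\tau)\ge\mathcal G-A$. Hence $|\widehat{\mathcal G}-\mathcal G|\le A$. ∎

**Lemma 5 (Bias and variance).** *For $0<t\le\Lambda$,*

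$$|\mathbb E\widehat g(t)-\Psi'(t)|\le t^2\bar Ve^\Lambda\Big(\frac{\Lambda^{r-1}}{r!}+e^{2-e^\Lambda}\Big),\qquad\operatorname{Var}\widehat g(t)\le\frac{t^2}N\Big(17e^{4\Lambda}\bar V+\frac{18e^{3\Lambda^2/m}}{m^2}\Big).$$

*Proof.* Prefixes are sampled independently, so it suffices to treat one prefix and then average. We drop the index $x$.

The parameters satisfy $r\ge m/3$, $\Lambda\le0.15r$, and $n\ge e^{20\Lambda}\ge(d+1)^{10}$. At least $\max\{2,n/2\}$ actions are therefore unreserved. If $d\ge1$, there are at least $n/(4d)$ groups.

Put $f(u)=\sum_{k=0}^r(tu)^k/k!$, $Z_r=\mathbb Ef(Q)$, and $C_r=\operatorname{Cov}(Q,f(Q))$. Since $0\le f'\le te^t$ on $[0,1]$, we have $0\le C_r\le te^tV$. Given the action, $X_i$ and $Y_i$ are independent with means $Q$ and $f(Q)$. Also $1\le Y_i\le e^t$. The statistics $\widehat C$ and $\widehat R$ use disjoint actions, so they are independent, and

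$$\mathbb E\widehat C=C_r,\qquad0\le\widehat R\le1,\qquad\mathbb E\widehat R=\frac{1-(1-e^{-t}Z_r)^{d+1}}{Z_r}.$$

*Bias.* Write $\Psi'(t)=C/Z$, where $Z=\mathbb Ee^{tQ}$ and $C=\operatorname{Cov}(Q,e^{tQ})$. On $[0,1]$, the remainder $e^{tu}-f(u)$ lies in $[0,e^{tu}t^{r+1}/(r+1)!]$. Its derivative lies in $[0,e^tt^{r+1}/r!]$. Since $t\le r$, both terms on the right of

$$\frac CZ-\frac{C_r}{Z_r}=\frac{C-C_r}Z-\frac{C_r}{Z_r}\cdot\frac{Z-Z_r}Z$$

lie in $[0,Ve^tt^{r+1}/r!]$. Also, $d\ge e^{2\Lambda}-2$ gives

$$(1-e^{-t}Z_r)^{d+1}\le t\exp(-de^{-\Lambda})\le te^{2-e^\Lambda}.$$

Together with $C_r/Z_r\le te^tV$, these estimates prove the bias bound.

*Variance.* The statistic $Y_i$ is symmetric and multilinear in $r$ labels, and equals $f(u)$ when all of them equal $u$. Expanding around $Q$ gives

$$Y_i=\sum_{k=0}^r\frac{f^{(k)}(Q)}{k!\binom rk}\sum_{|K|=k}\prod_{j\in K}(z_j-Q).$$

Given the action, these products are orthogonal and each label has variance at most $1/4$. Using $0\le f^{(k)}\le t^kf$ and $k!\binom rk\ge(r/e)^k$, we obtain

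$$\operatorname{Var}(Y_i\mid a_i)\le f(Q)^2\sum_{k\ge1}\frac{(et^2/(4r))^k}{k!}\le f(Q)^2\,\frac{t^2}re^{t^2/r}.$$

An order-two U-statistic on $n_1$ observations has variance at most $2/n_1$ times that of its kernel [22]. The kernel of $\widehat C$ is $(X_1-X_2)(Y_1-Y_2)/2$. With $\Delta=Q_1-Q_2$, conditional independence gives

$$\begin{aligned}n\operatorname{Var}\widehat C&\le\mathbb E\Big[\Big(\Delta^2+\frac1{2r}\Big)\Big(t^2e^{2t}\Delta^2+\frac{t^2}re^{t^2/r}\big(f(Q_1)^2+f(Q_2)^2\big)\Big)\Big]\\&\le\tfrac72t^2e^{3t}\,\mathbb E\Delta^2+\frac{t^2e^{t^2/r}}{r^2}\,\mathbb Ef(Q)^2\\&\le t^2\Big(8e^{3t}V+\frac{e^{t^2/r}Z_r^2}{r^2}\Big).\end{aligned}$$

Here we used $t\le r$, $\mathbb E\Delta^2=2V$, and $\mathbb Ef(Q)^2\le Z_r^2+t^2e^{2t}V$.

Each group statistic lies in $[0,1]$, so $\operatorname{Var}\widehat R\le d/n\le e^{2\Lambda}/n\le Z_r^{-2}$. Thus $\mathbb E\widehat R^2\le2Z_r^{-2}$. Substituting in

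$$\operatorname{Var}(\widehat C\widehat R)=\operatorname{Var}(\widehat C)\,\mathbb E\widehat R^2+C_r^2\operatorname{Var}\widehat R$$

proves the variance bound. ∎

*Proof of the upper bound in Theorem 3.* Integrate the bounds of Lemma 5, using $\tau\le\Lambda$ and $\tau^2\bar V\le8\epsilon e^\Lambda$. This gives

$$\frac\Lambda\epsilon\,\mathbb EA\le4\,\frac{e^{2\Lambda}\Lambda^r}{r!}+4\Lambda e^{2\Lambda+2-e^\Lambda}+12\,\frac{\Lambda e^{5\Lambda/2}}{\sqrt{N\epsilon}}+5\,\frac{(\Lambda^2/m)\,e^{3\Lambda^2/(2m)}}{\epsilon\sqrt N}.$$

The first fraction on the right is at most $(0.15e^{1.3})^r<1$. The second term is bounded over $\Lambda>0$.

For the last two terms, use $ue^{bu}\le e^{(b+1)u}-1$ for $u,b\ge0$. By (2), we have $\frac72\Lambda\le\log(1+\sqrt{N\epsilon})$ and $\frac52\Lambda^2/m\le\log(1+\epsilon\sqrt N)$. Both remaining fractions are therefore at most one. Lemma 4 and clipping give $\mathbb E|\widehat{\mathcal G}-\mathcal G|\lesssim\min\{1,\epsilon/L\}$. ∎

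*Proof of the lower bound in Theorem 3.* We treat the four terms of (2) separately. All labels are Bernoulli with mean $Q$. In parts (a), (b), and (d), every prefix has the same law of $Q$, so Lemma 1 shows that the gain equals the single-prefix gain.

We use the following two-point bound. Suppose two candidates differ in gain by at least $\Delta$, and their datasets have total variation distance at most $3/8$. Present them in random order. The two orders have total variation distance at most $3/4$, so every selector errs with probability at least $1/8$. Hence $\mathcal S\ge\Delta/8$.

**(a) Unidentified moments.** Lemma 2 with $k=m$ gives identical data laws. Thus $\mathcal S\gtrsim\min\{1,\epsilon/m\}$.

**(b) Unseen actions.** Let $Q\sim\operatorname{Bernoulli}(w)$, and mix the policy with its good action at weight $v\le1/2$. The gain is $v(1-w)$. Bounding KL by the sum of its two directions gives

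$$D_{\rm KL}\le v(1-w)\log\Big(1+\frac v{w(1-v)}\Big)\le v\log\Big(1+\frac{2v}w\Big).\tag{8}$$

Take $w=1/(4N)$. The dataset is then within total variation $1/4$ of that for $Q\equiv0$.

Put $y=\sqrt{N\epsilon}$, $\ell=\log(1+y)$, and $v=\min\{1/2,\epsilon/(8\ell)\}$. Since $\ell\ge y/(1+y)$, we have $2v/w\le y^2/\ell\le y+y^2$. The cost in (8) is at most $2v\ell\le\epsilon$. Hence $\mathcal S\gtrsim\min\{1,\epsilon/\log(1+\sqrt{N\epsilon})\}$.

**(c) The spread of rare actions across prefixes.** Set $\pi_0=1/(100n^2)$ and $w=\min\{1/2,\epsilon/\log(1/\pi_0)\}$. We show that $\mathcal S\gtrsim w\asymp\min\{1,\epsilon/\log n\}$.

First suppose $Pw<32$. If $w=1/2$, then $P<64$ and $\epsilon\ge\log(10n)$, so $\log(1+\sqrt{N\epsilon})\le2\epsilon$. If $w<1/2$, then $N\epsilon<64n\log(10n)$, so $\log(1+\sqrt{N\epsilon})\lesssim\log n$. Part (b) covers both cases.

Now suppose $Pw\ge32$. Markov's polynomial inequality states that $\|f'\|_\infty\le2n^2\|f\|_\infty$ on $[0,1]$ when $\deg f\le n$ [23]. The functional $f\mapsto f(\pi_0)-f(0)$ therefore has norm at most $1/50$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\lambda_+-\lambda_-$ on $[0,1]$ of norm at most $1/50$. It vanishes on constants, so both parts have the same mass $\alpha\le1/100$. The priors

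$$\Pi_1=w\delta_{\pi_0}+w\lambda_-+(1-w-w\alpha)\delta_0,\qquad\Pi_0=w\lambda_++(1-w\alpha)\delta_0$$

have the same first $n$ moments.

Generate a candidate from either prior by drawing $\pi_x$ independently at each prefix and taking $Q\sim\operatorname{Bernoulli}(\pi_x)$. The likelihood at a prefix is a polynomial of degree at most $n$ in $\pi_x$. The two marginal data laws therefore coincide.

Under $\Pi_0$, the gain is at most the fraction of prefixes with $\pi_x>0$. This fraction has mean at most $w/100$, so it is at most $w/10$ with probability at least $9/10$.

Under $\Pi_1$, Chebyshev's inequality shows that the fraction $\phi$ of prefixes with $\pi_x=\pi_0$ is at least $w/2$ with probability at least $7/8$. On this event, mix the policy at each such prefix with its good action at weight $w/(2\phi)$. By convexity, the average KL cost is at most $\frac w2\log(1/\pi_0)\le\epsilon$. The gain is $\frac w2(1-\pi_0)\ge0.49w$.

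Draw one candidate from each prior and present them in random order. The $\Pi_1$ candidate is better by at least $0.39w$ with probability at least $3/4$. Every selector chooses the $\Pi_0$ candidate with probability $1/2$. Both events occur with probability at least $1/4$, so $\mathcal S\ge0.39w/4$.

**(d) Continuation noise.** Put $\ell=\log(1+\epsilon\sqrt N)$. If $\ell>m$ or $\epsilon>1$, then $\sqrt{m\ell}\ge\min\{m,\frac12\log n\}$, and parts (a) and (c) suffice. Assume $\ell\le m$ and $\epsilon\le1$.

Write $\Xi=2Q-1$ and $\xi_j=2z_j-1$. The labels of one action have density $\mathbb E\prod_j(1+\Xi\xi_j)$ relative to the uniform law on $\{\pm1\}^m$. If law $0$ assigns mass at least $1/2$ to $\Xi=0$, its density is at least $1/2$. Parseval's identity then bounds the divergence of the label law under law $1$ from that under law $0$:

$$\chi^2\le2\sum_{j=1}^m\binom mj\big(\mathbb E_1\Xi^j-\mathbb E_0\Xi^j\big)^2.\tag{9}$$

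If $\chi^2\le1/(4N)$, the full datasets have KL divergence at most $1/4$. Pinsker's inequality then gives total variation at most $\sqrt{1/8}<3/8$.

Suppose $\epsilon\sqrt N\le1$. Compare $\Xi\equiv0$ with $\Xi$ uniform on $\{\pm\sigma\}$, where $m\sigma^2=1/(3\sqrt N)$. By (9), $\chi^2\le2(\cosh(m\sigma^2)-1)\le1/(4N)$. Reweighting the two actions to $(1\pm\sqrt\epsilon)/2$ costs at most $\epsilon$ and gains $\sigma\sqrt\epsilon/2$. This has order $\epsilon/\sqrt{m\ell}$, because $\ell\asymp\epsilon\sqrt N$.

Suppose $\epsilon\sqrt N>1$. Put $k=\lceil\ell\rceil\le\min\{m,2\ell\}$ and $\sigma^2=k/(e^4m)$. Draw $u$ from either law of Lemma 2, whose weight satisfies $w\le\epsilon/2$, and set $\Xi=\sigma(u-c_*)$. The first $k$ moments agree, and the $j$th moments differ by at most $\epsilon\sigma^j$. Therefore

$$\chi^2\le2\epsilon^2\sum_{j>k}\Big(\frac{em\sigma^2}j\Big)^j\le2\epsilon^2\sum_{j>k}e^{-3j}\le\frac{\epsilon^2e^{-2\ell}}4\le\frac1{4N}.$$

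The affine map from $u$ to $Q$ multiplies gains by $\sigma/2$. The gains thus differ by at least $\sigma\kappa\epsilon/(2k)\gtrsim\epsilon/\sqrt{m\ell}$.

Taking the largest of the four bounds completes the proof. ∎

## C Extended analysis

### C.1 Regret of variance ranking

**Proposition 1 (Exact variances can misrank).** *For every $0<\epsilon\le1$, there are two single-prefix candidates with deterministic labels such that $V_1>V_2$ and $\mathcal G_2-\mathcal G_1\ge\epsilon/5$.*

*Proof.* Put $w=\epsilon/8$. Let $Q_1\sim\operatorname{Bernoulli}(1-w)$, and let $Q_2$ be $0.999$ times a $\operatorname{Bernoulli}(w)$ variable. Then $V_1>V_2$ and $\mathcal G_1\le w$. In (8), the choice $v=3w$ costs at most $3w\log7<\epsilon$. Hence $\mathcal G_2\ge0.999\cdot3w\cdot\frac78\ge2.6w$. ∎

### C.2 Allocating a rollout budget

**Corollary 1 (Optimal balanced design).** *Let $P=1$, $0<\epsilon\le1$, and $B\ge8$. Among designs with $nm\le B$, the smallest minimax error and regret have order*

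$$\frac\epsilon{\log(1+\sqrt\epsilon\,B^{1/3})}.$$

*This order is attained by $m=\lfloor B^{1/3}\rfloor$ and $n=m^2$.*

*Proof.* Every design satisfies $e^L-1\le\sqrt{n\epsilon}$ and $L^2\le m\epsilon\sqrt n$. Since $e^u-1\le ue^u$,

$$(e^{L/3}-1)^3\le L^2(e^L-1)\le\epsilon^{3/2}B.$$

Thus $L\le3\log(1+\sqrt\epsilon B^{1/3})$.

For $n=m^2$, put $y=m\sqrt\epsilon\le m$. The first three terms of (2) are at least $\log(1+y)$. The square of the fourth is

$$m\log(1+y^2/m)\ge(\log2)\min\{y^2,y\}\ge(\log2)\log^2(1+y).$$

Apply Theorem 3 and use $m\ge B^{1/3}/2$. ∎
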